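\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\VEC}{vec}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact Phase Retrieval at the Optimal Rate\\ Using Any Unitary 2-Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the reconstruction of a $d\times d$ unitary matrix $U$ from the numbers $\abs{\tr(C_i^\dagger U)}^2$, where the $C_i$ are random unitaries. Kimmel and Liu proved that PhaseLift does this exactly with $O(d^2\ln d)$ samples from a unitary 4-design. With a 2-design they recovered most $U$ up to a constant error.

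We show that $O(d^2)$ samples from \textit{any} unitary 2-design give \textit{exact} and stable recovery, simultaneously for all $U$ outside a fixed set of Haar measure $e^{-\Omega(d^2)}$. The number of samples is optimal up to a constant, and the convex program needs no non-spikiness constraints.

We also determine the cost of the remaining signals. A signal with spikiness $\beta$ is stably recovered from $O(\beta d^2)$ samples, and this order is optimal. All such signals are recovered at once from $O(\beta d^2\ln 2\beta)$ samples. Finally, we construct a 2-design for which any method needs $\Omega(d^4\ln d)$ samples to identify all unitaries, matching the previous bound at $\beta=d^2$.
\end{abstract}

\section{Introduction}

\subsection{Phase Retrieval for Unitary Matrices}

Kimmel and Liu \cite{KL} introduced the following matrix form of phase retrieval. A unitary $U\in\CC^{d\times d}$, $d\ge2$, is unknown. We choose unitaries $C_1,\ldots,C_m$, observe $\abs{\tr(C_i^\dagger U)}^2$, and try to determine $U$ up to a phase. The observations are equivalent to average gate fidelities, which can be estimated by randomized benchmarking \cite{K14}.

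There are $d^2-1$ unknown real parameters, so the goal is $m=O(d^2)$. We would also like to draw the $C_i$ from as simple an ensemble as possible. This paper shows that, for all but an exponentially small fraction of signals, it is enough for the ensemble to have the correct second moments.

\subsection{PhaseLift Algorithm}

We use the normalization of \cite{KL}. Let $\VEC(U)\in\CC^{d^2}$ list the entries of $U$ row by row, and set
\begin{equation}
\Gamma_U=\VEC(U)\VEC(U)^\dagger,\qquad
\calA(\Gamma)=\bigl[\,d\,\VEC(C_i)^\dagger\,\Gamma\,\VEC(C_i)\,\bigr]_{i=1}^m .
\end{equation}
The data are
\begin{equation}\label{eq:data}
y=\calA(\Gamma_U)+\varepsilon,\qquad \norm{\varepsilon}_p\le\eta,
\end{equation}
where $p\in\{1,2\}$. Let $\calL$ be the real vector space of Hermitian $d^2\times d^2$ matrices whose partial traces satisfy $\tr_1\Gamma=\tr_2\Gamma=(I/d)\tr\Gamma$. The set $\calK=\{\Gamma\in\calL:\Gamma\succeq0,\ \tr\Gamma=d\}$ consists of the Choi matrices of unital channels, and it contains every $\Gamma_U$. The estimate $\Gamma_{\rm opt}$ is any solution of
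\begin{equation}\label{eq:program}
\text{minimize }\tr\Gamma\quad\text{subject to}\quad
\norm{\calA(\Gamma)-y}_p\le\eta,\quad \Gamma\succeq0,\quad \Gamma\in\calL .
\end{equation}
For $p=2$, this is the version of PhaseLift \cite{CSV} proposed in \cite{KL}.

\subsection{Random Measurements and Unitary 2-Designs}

A distribution $\mu$ on the unitary group is a \textit{unitary $t$-design} if $C^{\otimes t}\otimes(C^\dagger)^{\otimes t}$ has the same mean under $\mu$ as under Haar measure. Throughout, $C_1,\ldots,C_m$ are independent samples from $\mu$.

Kimmel and Liu proved two guarantees. The first builds on \cite{KRT}: for a 4-design, $O(d^2\ln d)$ samples recover all unitaries with Frobenius error $O(\eta/\sqrt m)$. The second concerns a finite 2-design $G$ and signals that are \textit{non-spiky}, meaning that
\begin{equation}\label{eq:strict}
\abs{\tr(C^\dagger U)}^2\le\beta\quad\text{for every $C$ in the design.}
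\end{equation}
It uses $O((\beta/\delta)^4d^2\ln d)$ samples, and its error bound is $\delta d$ even without noise. It also adds to (\ref{eq:program}) a constraint for each element of $G$. A Haar-random $U$ satisfies (\ref{eq:strict}) with $\beta=O(\ln\abs G)$, so the bound for typical signals grows with the size of the design.

Later uniform guarantees use moments beyond the second. Roth et al.\ \cite{Roth} recovered all unitaries from $O(d^2\ln d)$ multi-qubit Clifford measurements, through the fourth moments of the Clifford group. For vectors in $\CC^n$, Gilles \cite{Gilles} showed that $O(n\ln n)$ samples from a spherical 3-design suffice, and Huang and Li \cite{HL} obtained $O(n)$ for spherical 4-designs. Yang, Xiao and Zhu \cite{YXZ} used $O(n)$ samples from a 3-design to build measurements that stably separate all pure states. On the other hand, some spherical 2-designs need $\Omega(n^2)$ samples for certain signals \cite{GKK}.

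The closest exact results under second moment assumptions come from the golfing scheme of Gross \cite{Gross} and its extension to tight frames \cite{Ohl}. They recover one fixed incoherent or random signal, and they lose logarithmic factors. Uniform recovery of non-peaky signals is known for measurement vectors with independent sub-Gaussian entries \cite{KrL}.

Our main result is the following. Here $\norm{\cdot}_*$ is the trace norm, which dominates the Frobenius norm.

\begin{thm}\label{thm:main}
There are numerical constants $c_0,c_1,c_2>0$ with the following property. For every unitary 2-design $\mu$ in $\CC^{d\times d}$ there is a set $\Omega_\mu$ of unitaries, depending only on $\mu$ and of Haar measure at least $1-\exp(-c_1d^2)$, such that if
\begin{equation}
m\ge c_0d^2,
\end{equation}
then the following holds with probability at least $1-\exp(-c_1m)$.

For every $U\in\Omega_\mu$, every $p\in\{1,2\}$ and all data of the form (\ref{eq:data}), every solution of (\ref{eq:program}) satisfies
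\begin{equation}
\norm{\Gamma_{\rm opt}-\Gamma_U}_*\le c_2\,\frac{\eta}{m^{1/p}} .
\end{equation}
If $\mu$ is a 3-design, $\Omega_\mu$ can be taken to be the whole unitary group.
\end{thm}

Compared with the 2-design theorem of \cite{KL}, this removes the error floor, the logarithm, the dependence on the size of the design, and the extra constraints. The last sentence also contains the 4-design theorem of \cite{KL}, up to the values of the constants, without its logarithm. The case $p=1$ gives an $\ell_1$ noise bound of the kind requested in \cite{KL}; for Clifford measurements, see \cite{Roth}.

\subsection{The Cost of Spikiness}

Theorem \ref{thm:main} follows from a result that applies to every signal. Write $q_U=\abs{\tr(C^\dagger U)}^2$, where $C\sim\mu$. We call $U$ \textit{weakly non-spiky with parameter $\beta$} if
\begin{equation}\label{eq:weak}
\EE\bigl[q_U^2\,\one\{q_U>\beta\}\bigr]\le10^{-6}.
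\end{equation}
Condition (\ref{eq:strict}) implies (\ref{eq:weak}), and every unitary satisfies both with $\beta=d^2$. For $\Gamma_0\in\calK$, let $F(\Gamma_0,U)=d^{-2}\VEC(U)^\dagger\Gamma_0\VEC(U)$ be its entanglement fidelity with $U$.

\begin{thm}\label{thm:beta}
There are numerical constants $c_3,c_4,c_5>0$ with the following property. Let $\mu$ be a unitary 2-design and let $1\le\beta\le d^2$. Suppose that either
\begin{itemize}
\item[(a)] $\Omega$ consists of one fixed unitary satisfying (\ref{eq:weak}), and $m\ge c_3\beta d^2$; or
\item[(b)] $\Omega$ consists of all unitaries satisfying (\ref{eq:weak}), and $m\ge c_3\beta d^2\ln(2\beta)$.
\end{itemize}
Then the following holds with probability at least $1-\exp(-c_4m/\beta^2)$.

For every $U\in\Omega$, every $\Gamma_0\in\calK$, and every $\Gamma\in\calL$ with $\Gamma\succeq0$ and $\tr\Gamma\le d$,
\begin{equation}\label{eq:bound}
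\norm{\Gamma-\Gamma_0}_*\le\max\Bigl\{8d\bigl(1-F(\Gamma_0,U)\bigr),\
c_5\min\Bigl(\frac{\norm{\calA(\Gamma-\Gamma_0)}_2}{\sqrt m},\frac{\beta\norm{\calA(\Gamma-\Gamma_0)}_1}{m}\Bigr)\Bigr\}.
\end{equation}
\end{thm}

Taking $\Gamma_0=\Gamma_U$ and $\Gamma=\Gamma_{\rm opt}$ gives an error of at most $2c_5\eta/\sqrt m$ for $p=2$. This noise amplification does not depend on $\beta$, whereas in \cite{KL} it is of order $(\beta/\delta)^2$.

The proof has two ingredients. The argument in \cite{KL} needs both the signal and the estimate to be non-spiky. We observe that a descent direction at $U$ must act substantially on the vector $\VEC(U)$, and that this action can be computed from second moments. Non-spikiness of the signal alone then prevents the direction from being concentrated on rare measurements.

The second ingredient passes from the design to the sample. In place of Mendelson's small-ball inequality \cite{Men}, we prove an estimate whose complexity term at height $t$ is of order $d^2/t$. This gives the linear dependence on $\beta$ and avoids the factor $\ln d$. The estimate adapts PAC-Bayesian margin bounds \cite{LST,McA}. PAC-Bayesian lower bounds for random quadratic forms were used by Oliveira \cite{Oli}.

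\subsection{Lower Bounds}

The factor $\beta$ in Theorem \ref{thm:beta} is necessary, even for one signal that satisfies the stronger condition (\ref{eq:strict}).

\begin{thm}\label{thm:lower1}
There are numerical constants $\beta_0,c_6>0$ with the following property. Let $d$ be a multiple of $4$ and let $\beta_0\le\beta\le d^2/2$. Then there is a unitary 2-design for which $U=I$ satisfies (\ref{eq:strict}) and the following holds. If $m\le c_6\beta d^2$, then with probability at least $0.9$ there is a $\Gamma\in\calK$ with
\begin{equation}
\norm{\Gamma-\Gamma_I}_F\ge d/2,\qquad \norm{\calA(\Gamma-\Gamma_I)}_2\le18\,m/d .
\end{equation}
If $\beta\le d^{1/4}$, the second condition can be replaced by $\calA(\Gamma)=\calA(\Gamma_I)$.
\end{thm}

Such a $\Gamma$ violates (\ref{eq:bound}), with $\Gamma_0=\Gamma_I$, unless $m\ge d^4/(36c_5)^2$. So (\ref{eq:bound}) requires $m=\Omega(\beta d^2)$, whatever the value of $c_5$. For $\beta\le d^{1/4}$, the program (\ref{eq:program}) needs this many samples even to have $\Gamma_I$ as its unique noiseless solution.

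The next theorem shows that the exceptional set in Theorem \ref{thm:main} cannot be removed by any algorithm. It is a unitary counterpart of the example in \cite{GKK}.

\begin{thm}\label{thm:lower2}
For every prime power $d$ there is a finitely supported unitary 2-design with the following property. If $m\le d^4\ln d$, then with probability $1-O(1/d)$ there are unitaries $U,V$ with $\tr(U^\dagger V)=0$ and $\calA(\Gamma_U)=\calA(\Gamma_V)$.
\end{thm}

Together with Theorem \ref{thm:beta}(b) at $\beta=d^2$, this shows that recovering all unitaries from the worst 2-design takes $\Theta(d^4\ln d)$ samples in these dimensions. In particular, the logarithm cannot be deleted from part (b).

\subsection{Application to Quantum Process Tomography}

By Theorem \ref{thm:main}, one list of $O(d^2)$ average gate fidelities characterizes almost every unitary gate. The reference gates may come from the near-linear-size circuits of \cite{CLLW}, or from a Clifford group in odd prime dimension. Here $m$ counts fidelities, and not the repetitions needed to estimate each one.

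The gate need not be exactly unitary. Suppose the data come from a unital channel $\Gamma_0$ that has fidelity $F$ with some $U\in\Omega$. Then (\ref{eq:bound}) shows that (\ref{eq:program}), with $p=2$, returns the Choi state $\Gamma_0/d$ with trace-norm error at most $\max\{8(1-F),\,2c_5\eta/(d\sqrt m)\}$.

\subsection{Outlook}

Several questions remain. We do not know whether uniform recovery needs the factor $\ln(2\beta)$ when $1\ll\beta\ll d^2$. We also do not know whether the noiseless part of Theorem \ref{thm:lower1} holds for all $\beta$. It would be useful to recover generic channels of Kraus rank $r$ from $O(rd^2)$ samples of an arbitrary 2-design. Finally, our numerical constants are far too large for practical use, and we have not tried to optimize them.

\section{Outline of the Paper}

Section \ref{sec:upper} proves Theorems \ref{thm:main} and \ref{thm:beta}. Section \ref{sec:sphere} gives the corresponding result for vectors. Sections \ref{sec:lower1} and \ref{sec:lower2} prove the two lower bounds.

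\subsection{Notation}

For matrices, $\norm{\cdot}$ is the operator norm, and $\ip YZ=\tr(YZ)$ for Hermitian $Y,Z$. We write $Y=Y_+-Y_-$ for the decomposition into positive and negative parts, and $\abs Y=Y_++Y_-$. The symbol $\lesssim$ hides a numerical constant, and $c$ denotes a positive numerical constant that may change between uses. We put
\begin{equation}
N=d^2,\qquad a=\sqrt d\,\VEC(C),\qquad x=\VEC(U)/\sqrt d,\qquad \bar A=aa^\dagger-I,
\end{equation}
and define $a_i,\bar A_i$ from $C_i$ in the same way. Thus $x$ is a unit vector, $q_U=\abs{a^\dagger x}^2$, and $\calA(Y)_i=a_i^\dagger Ya_i$.

We will use concentration on the unitary group \cite{MM}. If $f$ is real-valued and $L$-Lipschitz in the Frobenius norm, and $V$ is a Haar-random $d\times d$ unitary, then for all $s>0$,
\begin{equation}\label{eq:conc}
\Pr[f(V)\ge\EE f+s]\le\exp(-cds^2/L^2).
\end{equation}

\section{Exact Recovery Using Unitary 2-Designs}\label{sec:upper}

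\subsection{Second moments}

We first recall the second moments of a 2-design (see \cite{Scott,Roth}). Let $\calL_0$ be the traceless part of $\calL$, and let $\Pi$ be the orthogonal projection onto $\calL_0$. This space is the tensor square of the space of traceless Hermitian $d\times d$ matrices. It has dimension $(N-1)^2$, and it is irreducible under conjugation by product unitaries $V\otimes W$.

We have $\bar A\in\calL_0$ and $\norm{\bar A}_F^2=N(N-1)$. For Haar-random $C$, the law of $\bar A$ is invariant under these conjugations. Schur's lemma therefore gives
\begin{equation}\label{eq:cov}
\EE\bar A=0,\qquad \EE\bigl[\ip{\bar A}{Y}\bar A\bigr]=\tfrac{N}{N-1}\,\Pi Y\quad\text{for all Hermitian }Y,
\end{equation}
and the same identities hold for every 2-design.

For a unit vector $v$ we have $\abs{a^\dagger v}^2=1+\ip{\bar A}{vv^\dagger}$ and $\norm{\Pi(vv^\dagger)}_F^2\le1-1/N$. Hence
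\begin{equation}\label{eq:H1}
\norm a_2^2=N,\qquad \EE\abs{a^\dagger v}^2=1,\qquad \EE\abs{a^\dagger v}^4\le2 .
\end{equation}
For $Y\in\calL$ we have $\Pi Y=Y-(\tr Y)I/N$ and $\tr Y=\EE[a^\dagger Ya]$. So (\ref{eq:cov}) gives the reconstruction formula
\begin{equation}\label{eq:H2}
Y=\EE\bigl[(a^\dagger Ya)(s_1aa^\dagger-s_2I)\bigr]\qquad(Y\in\calL),
\end{equation}
with $s_1=1-1/N$ and $s_2=1-2/N$. The rest of this section uses only (\ref{eq:H1}), (\ref{eq:H2}) and the bounds $0\le s_1,s_2\le3/2$.

\subsection{Weak non-spikiness}

\begin{prop}\label{prop:generic}
For every unitary 2-design, the unitaries satisfying (\ref{eq:weak}) with $\beta=400$ have Haar measure at least $1-\exp(-cd^2)$. For a 3-design, every unitary satisfies (\ref{eq:weak}) with $\beta=6\cdot10^6$.
\end{prop}

\begin{proof}
For Haar-random $U$, the moment $\EE\abs{\tr U}^{2j}$ is the dimension of the commutant of $U^{\otimes j}$. By Schur--Weyl duality, it is at most $j!$. For a 3-design this gives $\EE[q_U^2\one\{q_U>\beta\}]\le\EE q_U^3/\beta\le6/\beta$, which proves the second claim.

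For the first claim, define
\begin{equation}
\Phi(U)=\Bigl(\EE_{C\sim\mu}\bigl(\abs{\tr(C^\dagger U)}-10\bigr)_+^4\Bigr)^{1/4}.
\end{equation}
By the triangle inequality in $L^4$ and (\ref{eq:H1}), $\Phi$ is Lipschitz with constant $2^{1/4}/\sqrt d$. Since $(s-10)_+^4\le10^{-16}s^{20}$ for $s\ge0$, the Haar average of $\Phi^4$ is at most $10!\cdot10^{-16}<(0.005)^4$. By (\ref{eq:conc}), $\Phi(U)\le0.015$ outside a set of measure $\exp(-cd^2)$. Finally, $s\le2(s-10)$ for $s>20$, so these $U$ satisfy
\[
\EE[q_U^2\one\{q_U>400\}]\le16\,\Phi(U)^4<10^{-6}.\qedhere
\]
\end{proof}

\subsection{Descent cone}

We reduce (\ref{eq:bound}) to a null space property in the sense of \cite{KKRT}, required only at the vector $x$. Let $\Gamma$ and $\Gamma_0$ be as in Theorem \ref{thm:beta}. Put $Y=\Gamma-\Gamma_0$ and $Q=I-xx^\dagger$. Both $\Gamma$ and $\Gamma_0$ are positive semidefinite and $\tr Y\le0$, so
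\begin{equation}
\norm{QYQ}_*\le\tr(Q\Gamma)+\tr(Q\Gamma_0)=\tr Y-x^\dagger Yx+2\tr(Q\Gamma_0)\le\norm{Yx}_2+2\tr(Q\Gamma_0).
\end{equation}
The decomposition $Y=Yxx^\dagger+xx^\dagger YQ+QYQ$ then gives $\norm Y_*\le3\norm{Yx}_2+2\tr(Q\Gamma_0)$. Also, $\tr(Q\Gamma_0)=d(1-F(\Gamma_0,U))$. Therefore either $\norm Y_*\le8d(1-F(\Gamma_0,U))$, or $Y/\norm Y_*$ belongs to
\begin{equation}
E(x)=\bigl\{Y\in\calL:\ \norm Y_*=1,\ \norm{Yx}_2\ge\tfrac14\bigr\}.
\end{equation}
It is thus enough to prove that, for a numerical constant $\kappa'\in(0,1)$,
\begin{equation}\label{eq:goal}
\frac1m\sum_{i=1}^m\min\bigl(\abs{a_i^\dagger Ya_i},\beta\bigr)^2\ge\kappa'
\qquad\text{for all }U\in\Omega\text{ and }Y\in E(x).
\end{equation}
Indeed, (\ref{eq:goal}) implies $\norm{\calA(Y)}_2^2\ge\kappa'm$ and $\beta\norm{\calA(Y)}_1\ge\kappa'm$. This gives (\ref{eq:bound}) with $c_5=1/\kappa'$.

\subsection{Lower-bounding the weight of informative measurements}

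Fix $\theta=10^{-3}$ and $\kappa=5\cdot10^{-10}$. Given $x$ and $Y$, define the random variables
\begin{equation}
X=a^\dagger Ya,\qquad R=a^\dagger\abs Ya,\qquad \zeta=1+\abs{a^\dagger x}^2 .
\end{equation}

\begin{prop}\label{prop:pop}
Suppose $U$ satisfies (\ref{eq:weak}) with $\beta\ge1$, and let $Y\in E(x)$. Then the event
\begin{equation}
G=\bigl\{\zeta\le\beta+1,\ \abs X\ge4\theta(R+2\zeta)\bigr\}
\end{equation}
satisfies $\EE[\zeta^2\one_G]\ge\kappa$.
\end{prop}

\begin{proof}
Let $w=Yx/\norm{Yx}_2$ and $\zeta'=1+\abs{a^\dagger w}^2$. By (\ref{eq:H1}), $\EE\zeta^2\le5$ and $\EE\zeta'^2\le5$. The variable $R$ is a convex combination of variables $\abs{a^\dagger v}^2$, so $\EE X^2\le\EE R^2\le2$. By (\ref{eq:H2}) and the Cauchy--Schwarz inequality,
\begin{equation}
\tfrac14\le w^\dagger Yx\le\tfrac32\,\EE\bigl[\abs X(\abs{a^\dagger w}\abs{a^\dagger x}+1)\bigr]\le\tfrac32\,\EE\bigl[\abs X\sqrt{\zeta\zeta'}\bigr].
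\end{equation}
So the last expectation is at least $1/6$. For any event $B$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\EE\bigl[\abs X\sqrt{\zeta\zeta'}\,\one_B\bigr]\le(\EE X^2)^{1/2}(\EE\zeta'^2)^{1/4}\bigl(\EE[\zeta^2\one_B]\bigr)^{1/4}\le\bigl(20\,\EE[\zeta^2\one_B]\bigr)^{1/4}.
\end{equation}

On the event $\{\zeta>\beta+1\}$ we have $\zeta\le2q_U$. By (\ref{eq:weak}) and (\ref{eq:holder}), this event contributes at most $(8\cdot10^{-5})^{1/4}<0.1$. The event $\{\abs X<4\theta(R+2\zeta)\}$ contributes at most
\begin{equation}
4\theta\,\EE\bigl[(R+2\zeta)\sqrt{\zeta\zeta'}\bigr]\le4\theta(\sqrt2+2\sqrt5)\sqrt5<0.053 .
\end{equation}
Hence $G$ contributes more than $0.01$. Applying (\ref{eq:holder}) with $B=G$ gives $\EE[\zeta^2\one_G]\ge10^{-8}/20$.
\end{proof}

\subsection{A small-ball estimate at each height}

The next estimate holds for any distribution on the sphere $\norm a_2^2=N$.

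\begin{prop}\label{prop:margin}
Fix $t,u>0$, $0<\delta\le1/2$, and a measurable set $B$ of vectors. Let $k=\lceil4\theta^{-2}\ln(4/\delta)\rceil$. With probability at least $1-e^{-u}$, every Hermitian $Y$ with $\norm Y_*\le1$ satisfies
\begin{equation}\label{eq:margin}
\frac1m\sum_{i=1}^m\one\{\abs{a_i^\dagger Ya_i}>2\theta t\}\ge
\tfrac14\Pr\bigl[a\in B,\ \abs X\ge4\theta(R+2t)\bigr]-2\delta\Pr[a\in B]-\frac{kN/t+u}{m}.
\end{equation}
\end{prop}

\begin{proof}
We encode $Y$ by a list $\omega=(g_1^+,\ldots,g_k^+,g_1^-,\ldots,g_k^-)$ of independent, centered, circularly symmetric Gaussian vectors in $\CC^N$. Under the law $P_Y$, the vector $g_j^\pm$ has covariance $Y_\pm+(t/N)I$. The reference law $P_0$ is the case $Y=0$. The formula for the relative entropy of Gaussians gives
\begin{equation}\label{eq:KL}
D(P_Y\Vert P_0)=k\sum_\pm\Bigl(\tfrac Nt\tr Y_\pm-\ln\det\bigl(I+\tfrac NtY_\pm\bigr)\Bigr)\le\frac{kN}{t}.
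\end{equation}

Next, define a test that depends only on $a$ and $\omega$:
\begin{equation}
S_\pm=\frac1k\sum_{j=1}^k\abs{a^\dagger g_j^\pm}^2,\qquad
\varphi(a,\omega)=\one\bigl\{\abs{S_+-S_-}>\tfrac52\theta(S_++S_-)\bigr\}.
\end{equation}
Fix $a$. Under $P_Y$, the variable $S_\pm$ equals $a^\dagger Y_\pm a+t$ times an average of $k$ independent standard exponential variables. By the Chernoff bound, both averages lie in $[1-\theta,1+\theta]$ except with probability $4e^{-k\theta^2/4}\le\delta$. In that case, $S_+-S_-$ is within $\theta(R+2t)$ of $X$, and $S_++S_-$ is within $\theta(R+2t)$ of $R+2t$. Since $2<\frac52(1-\theta)$ and $\frac52(1+\theta)<3$, we obtain
\begin{equation}\label{eq:test}
\begin{aligned}
\EE_{P_Y}\varphi(a,\omega)&\ge1-\delta\ge\tfrac12&&\text{if }\abs X\ge4\theta(R+2t),\\
\EE_{P_Y}\varphi(a,\omega)&\le\delta&&\text{if }\abs X\le\theta(R+2t).
\end{aligned}
\end{equation}

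Now set
\begin{equation}
\psi(a,\omega)=\one_B(a)\bigl(\varphi(a,\omega)-\delta\bigr),\qquad
\Lambda(\omega)=\tfrac12\EE_a[\one_B(a)\varphi(a,\omega)]-2\delta\Pr[a\in B],
\end{equation}
and $h(\omega)=m\Lambda(\omega)-\sum_i\psi(a_i,\omega)$. Checking the cases $\varphi=0$ and $\varphi=1$, with $e^\delta\le1+2\delta$, shows that $e^{-\psi}\le1-\frac12\one_B\varphi+2\delta\one_B$. Thus $\EE_ae^{-\psi(a,\omega)}\le e^{-\Lambda(\omega)}$. For each $\omega$, the mean of $e^{h(\omega)}$ over the sample is therefore at most $1$. By Fubini's theorem and Markov's inequality, $\EE_{P_0}e^h\le e^u$ with probability at least $1-e^{-u}$. This event does not involve $Y$.

On this event, the Gibbs variational inequality and (\ref{eq:KL}) give, for all $Y$ at once,
\begin{equation}
\EE_{P_Y}h\le D(P_Y\Vert P_0)+\ln\EE_{P_0}e^h\le kN/t+u .
\end{equation}
By the first line of (\ref{eq:test}), $\EE_{P_Y}\Lambda$ is at least the first two terms on the right of (\ref{eq:margin}). By the second line, $\EE_{P_Y}\psi(a_i,\omega)\le\one\{\abs{a_i^\dagger Ya_i}>2\theta t\}$. Rearranging proves (\ref{eq:margin}).
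\end{proof}

\subsection{Final result}

Let $T$ be the largest power of two with $T\le\beta+1$, so that $T\le2\beta$. We apply Proposition \ref{prop:margin} at each height $t\in\{1,2,4,\ldots,T\}$, with $u_t=\kappa m/(128\,tT)$ and with the following choices of $B$ and $\delta$.
\begin{itemize}
\item In case (a), the vector $x$ is fixed. We take $B_t=\{t\le\zeta<2t\}$ and $\delta=\kappa/700$. Then $\sum_tt^2\Pr[B_t]\le\EE\zeta^2\le5$, and $k\lesssim1$.
\item In case (b), we take $B_t$ to be the whole sphere and $\delta=\kappa/(700\beta^2)$. Then $\sum_tt^2\Pr[B_t]\le16\beta^2/3$, and $k\lesssim\ln(2\beta)$.
\end{itemize}
In both cases, a large enough $c_3$ ensures that $m\ge256\,\beta kN/\kappa$. Using $\sum_tt\le2T\le4\beta$, we get
\begin{equation}\label{eq:errors}
2\delta\sum_tt^2\Pr[B_t]\le\frac\kappa{64},\qquad
\sum_tt^2\,\frac{kN}{tm}\le\frac\kappa{64},\qquad
\sum_tt^2\,\frac{u_t}m\le\frac\kappa{64}.
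\end{equation}
The numbers $u_t$ are distinct positive integer multiples of $u_T$, and $u_T\ge\kappa m/(512\beta^2)\ge kN/(2\beta)\ge2$. So all these applications succeed, except with probability at most
\begin{equation}
2e^{-u_T}\le e^{-u_T/2}\le\exp\bigl(-\kappa m/(1024\beta^2)\bigr).
\end{equation}

Assume that they succeed. Take $U\in\Omega$ and $Y\in E(x)$, and let $G$ be the event in Proposition \ref{prop:pop}. The events $G_t=G\cap\{t\le\zeta<2t\}$ partition $G$, so $\sum_tt^2\Pr[G_t]\ge\kappa/4$. On $G_t$ we have $a\in B_t$ and $\abs X\ge4\theta(R+2t)$. Multiplying (\ref{eq:margin}) by $t^2$, summing over $t$, and using (\ref{eq:errors}), we find
\begin{equation}
\frac1m\sum_{i=1}^m\sum_tt^2\,\one\{\abs{a_i^\dagger Ya_i}>2\theta t\}\ge\frac\kappa{16}-\frac{3\kappa}{64}=\frac\kappa{64}.
\end{equation}
Every $t$ that contributes to the inner sum satisfies $2\theta t\le\min(\abs{a_i^\dagger Ya_i},\beta)$. The inner sum is geometric, so it is at most $\min(\abs{a_i^\dagger Ya_i},\beta)^2/(3\theta^2)$. This proves (\ref{eq:goal}) with $\kappa'=3\theta^2\kappa/64$, and hence Theorem \ref{thm:beta}.

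For Theorem \ref{thm:main}, let $\beta$ be the smaller of $d^2$ and the relevant constant in Proposition \ref{prop:generic}. Let $\Omega_\mu$ be the set of unitaries satisfying (\ref{eq:weak}). Since $\Gamma_U$ is feasible in (\ref{eq:program}), we have $\tr\Gamma_{\rm opt}\le d$ and $\norm{\calA(\Gamma_{\rm opt}-\Gamma_U)}_p\le2\eta$. Now apply Theorem \ref{thm:beta}(b) with $\Gamma_0=\Gamma_U$. \hfill$\square$

\section{Exact Recovery Using Spherical 2-Designs}\label{sec:sphere}

A random unit vector $w\in\CC^N$, $N\ge2$, is a \textit{spherical 2-design} if $\EE(ww^\dagger)^{\otimes2}$ is the same as for a uniform unit vector. In this section $N$ is arbitrary, $a=\sqrt N\,w$, and $\calA(Z)_i=a_i^\dagger Za_i$ for independent copies $a_i$ of $a$. The following makes the approximate guarantee of \cite{KL} for phase retrieval of vectors exact.

\begin{thm}
For every spherical 2-design in $\CC^N$ there is a set of unit vectors, of uniform measure at least $1-e^{-cN}$, with the following property. If $m\ge N/c$, then with probability at least $1-e^{-cm}$, every $x$ in this set and every $Z\succeq0$ with $\tr Z\le1$ satisfy
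\begin{equation}
\norm{Z-xx^\dagger}_*\lesssim m^{-1/p}\,\norm{\calA(Z-xx^\dagger)}_p,\qquad p=1,2 .
\end{equation}
\end{thm}

\begin{proof}
Here $\EE[(a^\dagger Ya)aa^\dagger]=\frac N{N+1}(Y+(\tr Y)I)$. So (\ref{eq:H1}) holds, and (\ref{eq:H2}) holds for all Hermitian $Y$, with $s_1=1+1/N$ and $s_2=1$. The proof of Theorem \ref{thm:beta} therefore applies with $\calL$ the space of all Hermitian matrices, $q_U$ replaced by $\abs{a^\dagger x}^2$, and $\Gamma_0=xx^\dagger$.

For uniform $x$ we have $\EE\abs{a^\dagger x}^{2j}=N^j/\binom{N+j-1}{j}\le j!$. The function $\Phi$ is $2^{1/4}$-Lipschitz in $x$. So Proposition \ref{prop:generic} also carries over, with L\'evy's lemma on the sphere in place of (\ref{eq:conc}).
\end{proof}

\section{A Lower Bound for One Non-Spiky Signal}\label{sec:lower1}

We now prove Theorem \ref{thm:lower1}. We take $\beta_0\ge32$ large and $c_6\le1$ small; the constants hidden in $\lesssim$ do not depend on these choices. In particular, $d\ge8$ and $m\le\beta N\le N^2$. Throughout this section, $x=\VEC(I)/\sqrt d$.

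\subsection{A design with two overlap values}

For real $\tau$ and $\sigma$, let $D(\tau,\sigma)$ be a diagonal unitary with eigenvalues $e^{\pm i\phi_1}$ and $e^{\pm i\phi_2}$, each repeated $d/4$ times, where
\begin{equation}\label{eq:angles}
\cos\phi_{1,2}=\frac\tau d\pm\sqrt{\frac{1+\sigma/d}{2}-\frac{\tau^2}{d^2}} .
\end{equation}
Whenever these angles exist, $\tr D=\tau$ and $\tr D^2=\sigma$. Put
\begin{equation}
\gamma=\frac1{1+(\beta-1)^2},\qquad \alpha=1-\frac1{\beta-1}.
\end{equation}
With probability $\gamma$, let $D=D(\sqrt\beta,0)$. Otherwise, let $D=D(\sqrt\alpha,\pm\sqrt{2/(1-\gamma)})$ with a uniformly random sign. In the first case, the two numbers in (\ref{eq:angles}) are real because $\beta\le d^2/2$, and their squares sum to $1$. In the second case, they lie in $[-1,1]$ because $\tau\le1$, $\abs\sigma\le2$ and $d\ge8$.

Let $\mu$ be the law of $C=VDV^\dagger$, where $V$ is Haar-random and independent of $D$. Then $\abs{\tr C}^2\in\{\alpha,\beta\}$, so $U=I$ satisfies (\ref{eq:strict}). Direct calculation gives
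\begin{equation}\label{eq:chars}
\EE\abs{\tr C}^2=1,\quad \EE\abs{\tr C}^4=2,\quad \EE\abs{\tr C^2}^2=2,\quad \EE\bigl[(\tr C)^2\,\overline{\tr C^2}\bigr]=0 .
\end{equation}

We verify the design property with characters, in the spirit of \cite{GAE}. Let $\chi_\pm=((\tr C)^2\pm\tr C^2)/2$. For $d\ge4$, the nontrivial irreducible constituents of the representation $C^{\otimes2}\otimes\overline C^{\otimes2}$ have the characters
\[
\abs{\tr C}^2-1,\qquad \abs{\chi_\pm}^2-\abs{\tr C}^2,\qquad \chi_\pm\overline{\chi_\mp}-\abs{\tr C}^2+1 .
\]
All of these have mean zero by (\ref{eq:chars}). Since $\mu$ is invariant under conjugation, the mean of each of these representations is a scalar matrix, and so it vanishes. Thus $\mu$ is a 2-design.

We need one more property. Write $a=(\tr C)x+a^\circ$. Given $D$ and a unit vector $v$, the variable $v^\dagger a^\circ$ has mean zero and is a $2\sqrt d$-Lipschitz function of $V$. So (\ref{eq:conc}) gives
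\begin{equation}\label{eq:subg}
\EE\exp\bigl(c\abs{v^\dagger a^\circ}^2\bigr)\le2 .
\end{equation}
Hence $\Pr[\sum_i\abs{v^\dagger a_i^\circ}^2\ge s]\le2^me^{-cs}$. A union bound over a $\frac12$-net of the unit sphere, of size at most $5^{2N}$, yields $\EE\norm{\sum_ia_i^\circ a_i^{\circ\dagger}}\lesssim m+N$. Since $aa^\dagger\preceq2\abs{\tr C}^2xx^\dagger+2a^\circ a^{\circ\dagger}$, it follows that
\begin{equation}\label{eq:frame}
\EE\Bigl\lVert\sum_ia_ia_i^\dagger\Bigr\rVert\lesssim m+N .
\end{equation}

\subsection{Fitting the data approximately}

We perturb a multiple of the identity by the measurement matrices, as is done in ellipsoid fitting \cite{PTVW}. For $z\in\RR^m$, define
\begin{equation}
M(z)=\frac1{N(N-1)}\sum_iz_i\bar A_i\in\calL_0 .
\end{equation}
Let $h_{ij}=\ip{\bar A_i}{\bar A_j}/N=\abs{\tr(C_i^\dagger C_j)}^2-1$ for $i\ne j$, let $h_{ii}=0$, and let $H=(h_{ij})/(N-1)$. Then
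\begin{equation}\label{eq:gram}
\calA(M(z))=(I+H)z,\qquad \norm{M(z)}_F^2=\frac{z^T(I+H)z}{N(N-1)} .
\end{equation}
Let $b_i=x^\dagger\bar A_ix=\abs{\tr C_i}^2-1$. These variables have mean $0$ and variance $1$, and $-1/(\beta-1)\le b_i\le\beta$. Set
\begin{equation}
Z=I/N+M(b),\qquad r=Hb,\qquad\text{so that}\qquad \calA(Z)=\calA(xx^\dagger)+r .
\end{equation}

We have $r_j=\ip{\bar A_j}{\Delta_j}$, where $\Delta_j=\sum_{i\ne j}b_i\bar A_i/(N(N-1))$ is independent of $C_j$. By (\ref{eq:cov}),
\begin{equation}\label{eq:meanb}
\EE[b_i\bar A_i]=\tfrac N{N-1}(xx^\dagger-I/N).
\end{equation}
This matrix has squared Frobenius norm $N/(N-1)$, and $\EE\norm{b_i\bar A_i}_F^2=N(N-1)$. Using (\ref{eq:cov}) again,
\begin{equation}
\EE r_j^2=\frac N{N-1}\EE\norm{\Delta_j}_F^2\le\frac m{(N-1)^2}+\frac{m^2}{(N-1)^4}\le\frac{3m}{N^2}.
\end{equation}
By this bound, (\ref{eq:frame}) and Markov's inequality, with probability at least $0.96$ we have
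\begin{equation}\label{eq:events}
\Bigl\lVert\sum_ia_ia_i^\dagger\Bigr\rVert\lesssim m+N,\qquad
\Bigl\lvert\sum_ib_i\Bigr\rvert\le10\sqrt m,\qquad
\norm b_2^2\le100\,m,\qquad \norm r_2\le\frac{18\,m}N .
\end{equation}
On this event, for $\beta_0$ large and $c_6$ small,
\begin{equation}
\sum_ib_i\bar A_i\succeq-\Bigl(\frac{\norm{\sum_ia_ia_i^\dagger}}{\beta-1}+10\sqrt m\Bigr)I\succeq-\frac{N-1}2\,I,
\end{equation}
and therefore
\begin{equation}\label{eq:Z}
Z\succeq\frac I{2N},\qquad x^\dagger Zx=\frac1N+\frac{\norm b_2^2}{N(N-1)}\le\frac14 .
\end{equation}
So $\Gamma=dZ$ lies in $\calK$. It satisfies $\norm{\Gamma-\Gamma_I}_F\ge d(1-x^\dagger Zx)\ge d/2$ and $\norm{\calA(\Gamma-\Gamma_I)}_2=d\norm r_2\le18m/d$. This proves the first claim.

\subsection{Fitting the data exactly}

Now suppose that $\beta\le d^{1/4}$. Then $d\ge\beta_0^4$, so we may assume that $d$ is large. Condition on $C_j$, and take $v=a_j/d$. For $i\ne j$,
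\[
\tr(C_j^\dagger C_i)=(\tr C_i)\,v^\dagger x+v^\dagger a_i^\circ ,
\]
and the first term has modulus at most $\beta/d\le1$. By (\ref{eq:subg}), the conditional sub-exponential norm of $h_{ij}$ is $O(1)$. By (\ref{eq:cov}), $\EE[h_{ij}^2\mid C_j]=1$.

To bound $\norm H$, expand $(N-1)^4\,\EE\tr H^4$ as a sum over closed walks of length four. By (\ref{eq:cov}), a walk with four distinct indices contributes $N^{-4}(\frac N{N-1})^4\dim\calL_0=(N-1)^{-2}$. A walk with three distinct indices contributes at most $1$, and a walk with two contributes $O(1)$. The total is $O(m^3)$. So with probability at least $0.99$,
\begin{equation}\label{eq:Hnorm}
\norm H\lesssim m^{3/4}/N\le d^{-5/16}.
\end{equation}

Given $C_j$, the sum $(N-1)r_j=\sum_{i\ne j}h_{ij}b_i$ has independent terms with sub-exponential norm $O(\beta)$. By (\ref{eq:meanb}), each term has mean $b_j/(N-1)$. By Bernstein's inequality \cite[Thm.~2.8.1]{Ver}, the sum is within $O(\beta\sqrt{m\ln d}+\beta\ln d)$ of its mean, except with probability $d^{-4}$. A union bound over the $m\le d^3$ indices gives, with probability at least $0.99$,
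\begin{equation}\label{eq:rinf}
\norm r_\infty\lesssim\beta^{3/2}\sqrt{\ln d}\,/d .
\end{equation}

The events (\ref{eq:events}), (\ref{eq:Hnorm}) and (\ref{eq:rinf}) hold together with probability at least $0.94$. In that case $\norm H\le1/2$, and we can define
\begin{equation}
z=(I+H)^{-1}Hr,\qquad Z'=Z-M(r)+M(z).
\end{equation}
Since $(I+H)(r-z)=r$, equation (\ref{eq:gram}) gives $\calA(Z')=\calA(xx^\dagger)$. The two corrections satisfy
\begin{align}
N\norm{M(r)}&\le\frac{\norm r_\infty}{N-1}\Bigl(\Bigl\lVert\sum_ia_ia_i^\dagger\Bigr\rVert+m\Bigr)\lesssim\beta\norm r_\infty\lesssim d^{-3/8}\sqrt{\ln d},\\
N\norm{M(z)}&\le N\norm{M(z)}_F\lesssim\norm z_2\lesssim\norm H\,\norm r_2\lesssim d^{-5/16}\beta\le d^{-1/16}.
\end{align}
For large $\beta_0$, both are at most $1/4$. Then (\ref{eq:Z}) shows that $Z'\succeq0$ and $x^\dagger Z'x\le1/2$. Taking $\Gamma=dZ'$ completes the proof of Theorem \ref{thm:lower1}. \hfill$\square$

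\section{A Lower Bound for Recovering All Unitaries}\label{sec:lower2}

We now prove Theorem \ref{thm:lower2}. We reweight the known 2-design built from $\mathrm{SL}(2,\FF_d)$ \cite{Chau,GAE,CLLW}, so that almost none of its elements can distinguish two Weyl operators.

\subsection{The design}

The Weyl operators $W_u$, $u\in\FF_d^2$, are unitaries with $W_0=I$ and $\tr(W_u^\dagger W_v)=d\,\delta_{uv}$. They satisfy $W_uW_v=\chi(\det(u,v))W_vW_u$ for a nontrivial additive character $\chi$ of $\FF_d$. For each $S\in\mathrm{SL}(2,\FF_d)$ there is a Clifford unitary $V_S$ such that, for all $u$, the matrix $V_SW_uV_S^\dagger$ equals $W_{Su}$ up to a phase. We take $V_I=I$.

Choose $S_0\in\mathrm{SL}(2,\FF_d)$ at random as follows.
\begin{itemize}
\item For each $\lambda$ with $\lambda^2=1$, let $S_0=\lambda I$ with probability $1/(d^2-1)$.
\item For each $\lambda\ne0$ with $\lambda^2\ne1$, let $S_0=\mathrm{diag}(\lambda,\lambda^{-1})$ with probability $1/(2(d-1))$.
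\item Otherwise, let $S_0$ be a fixed matrix with no eigenvalue in $\FF_d$.
\end{itemize}
The first two cases have total probability at most $3/4$. A matrix for the third case exists, since at most $d-1$ of the $d$ possible traces have the form $\lambda+\lambda^{-1}$. Let $S$ be the conjugate of $S_0$ by a uniform element of $\mathrm{GL}(2,\FF_d)$. Let $\mu$ be the law of $C=V_SW_v$, where $v$ is uniform and independent of $S$.

For each $u\ne0$, the vector $Su$ is uniform over the nonzero vectors. To see this, first note that $\Pr[Su=\lambda u]=1/(d^2-1)$ for every $\lambda\ne0$. This is immediate if $\lambda^2=1$. Otherwise, the choices $\lambda$ and $\lambda^{-1}$ each contribute $\frac1{2(d-1)}\cdot\frac1{d+1}$. The remaining probability is spread evenly over the $d^2-d$ vectors outside the line through $u$, because the stabilizer of $u$ in $\mathrm{GL}(2,\FF_d)$ is transitive on them.

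The design property now follows from the Pauli mixing argument of \cite{CLLW}. Consider the twirl $\mathcal T_\mu(O)=\EE[C^{\otimes2}O\,C^{\dagger\otimes2}]$ on the basis $O=W_u\otimes W_{u'}^\dagger$. If $u\ne u'$, the average over $v$ is zero. If $u=u'\ne0$, the phases cancel, and the result is
\begin{equation}
\frac1{d^2-1}\sum_{w\ne0}W_w\otimes W_w^\dagger=\frac{d\cdot\mathrm{SWAP}-I}{d^2-1}.
\end{equation}
So the range of $\mathcal T_\mu$ is fixed pointwise by the Haar twirl. Hence $\mathcal T_\mu=\mathcal T_{\rm Haar}\mathcal T_\mu=\mathcal T_{\rm Haar}$, and $\mu$ is a 2-design.

\subsection{Final result}

If $S\ne I$, then by construction $S$ fixes no nonzero vector. Fix $w$ and put $B=W_w^\dagger C$. Computing the trace of the map $O\mapsto BOB^\dagger$ in the Weyl basis gives
\begin{equation}
\abs{\tr(C^\dagger W_w)}^2=\abs{\tr B}^2=\frac1d\sum_u\tr(W_u^\dagger BW_uB^\dagger)=1,
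\end{equation}
since only $u=0$ contributes. If $S=I$, then $C=W_v$ and $\abs{\tr(C^\dagger W_w)}^2=d^2\delta_{vw}$. Thus all Weyl operators that do not occur among $C_1,\ldots,C_m$ produce the same data.

Each sample equals a given $W_w$ with probability $\rho=1/(d^4-d^2)$. Let $J$ be the number of Weyl operators that are never drawn. For $m\le d^4\ln d$,
\begin{equation}
\EE J=d^2(1-\rho)^m\ge d^2\exp\Bigl(-\frac{d^4\ln d}{d^4-d^2-1}\Bigr)\ge cd .
\end{equation}
Since $(1-2\rho)^m\le(1-\rho)^{2m}$, we have $\mathrm{Var}\,J\le\EE J$. By Chebyshev's inequality, $J\ge2$ with probability $1-O(1/d)$. Any two undrawn Weyl operators can serve as $U$ and $V$, which proves Theorem \ref{thm:lower2}. \hfill$\square$

\end{document}
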